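# The Cost of Improving on Zero-Shot Transfer in Cascade Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much can be gained over zero-shot transfer in a cascade system. Rabiei, Mishra and Paternain bound the loss of a policy trained without the inner loop by an explicit quantity $\Lambda$. We show that $\Lambda$, including its leading constant, is the limit for every efficient method, even one that trains on the full state system. In our examples the reduced order model is solved by convex programming, and a constant command has no loss at all. Nevertheless, for small $\Lambda$, removing any fixed fraction of the loss takes exponentially many simulator calls in the dimension of the inner state. For explicitly given affine models the task is NP-hard. We also determine its cost for these models. If the model has size $N$ and the inner state space has diameter $D$, then time $N^{O(1+D^2)}$ suffices in any dimension, and the order of this exponent is optimal under the Gap Exponential Time Hypothesis.

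## I. Introduction

Reinforcement learning (RL) policies for physical systems are often trained on models that omit fast actuator states. This keeps simulation cheap and the state space small. The price is a loss of performance at deployment, when the actuators lag behind their commands.

Rabiei, Mishra and Paternain [1] quantify this loss for cascade systems. Their bound depends on the speed of the inner loop, the variation of the commands, and the sensitivity of the outer dynamics. A later paper of theirs bounds the probability of a safety violation in the same way [2]. Both results concern one method, which deploys the reduced order policy unchanged. One might expect a better guarantee from fine-tuning, from penalizing variations of the command, or from a predictive inner controller. In smooth problems, for instance, singular perturbation theory provides corrections of higher order [3].

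Existing lower bounds do not settle this question. Lobel and Parr [4] find the tight form of the simulation lemma [5], which concerns the value of a given policy under model error. Planning with delays is NP-hard when the length of the delay is part of the input [6]. Dynamic programming for general Lipschitz models has a cost exponential in the dimension [7], but in that generality the reduced order problem is already intractable. None of these results identifies the guarantee that an efficient method can reach on a cascade whose reduced order model is easy.

In this work we show that this guarantee is, to leading order, the bound of [1]. The obstruction is computational, since our hard systems admit lossless controllers. We prove an unconditional lower bound on simulator calls and conditional lower bounds on running time. We complement them with algorithms that match the former up to a logarithm in the exponent, and the latter up to a constant in the exponent. The lower bounds extend to the safety guarantee of [2].

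The proofs borrow three techniques. The first is hiding a random solution from an oracle, as in [8]; related bounds for mixed-integer convex optimization appear in [9]. The second is Feige's multi-prover agreement test [10], which we combine with standard list decoding of the Hadamard code. The third is Zhang's construction of covers from perceptron mistake bounds [11].

Section II formalizes the problem and Section III states the results. Section IV describes the hard systems, and Section V concludes. The proofs are in the Appendix.

## II. Problem Statement

Let the outer state space $\mathcal S$ and the action sets be finite. The inner state lies in $\mathcal X=[0,b]^m$, whose Euclidean diameter is $D=b\sqrt m$. The initial outer state is fixed, and

$$S_{t+1}\sim\mathbb P(\cdot\mid S_t,A_t,X_t).$$

After observing $S_t$, a controller selects an action $A_t$ and a command $X_t^\star\in\mathcal X$. In the reduced order model $X_t=X_t^\star$. In the full state system every coordinate follows the proportional loop that [1] uses for the attitude of a quadrotor:

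$$X_0=X_0^\star,\qquad X_{t+1}=\alpha X_t+(1-\alpha)X_t^\star,\qquad \alpha\in[0,1).\tag{1}$$

This system has the cascade structure required in [1]. It satisfies the stability assumption of that paper in the Euclidean norm with $\beta=1$.

Controllers may be randomized and may use the whole history, so they know $X_t$. Any predictor or filter that produces commands in $\mathcal X$ can be regarded as part of the controller. For a reward $r:\mathcal S\to[0,1]$, the normalized value of a controller $\pi$ is

$$J^\pi=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t)\Big].$$

The subscripts $R$ and $K$ refer to the reduced order model and the full state system. Their optimal values are $J_R^\star$ and $J_K^\star$.

The first two assumptions are those of [1]. Total variation is half the $\ell_1$ distance.

**Assumption 1.** For all $s,a,x,x'$,
$$\|\mathbb P(\cdot\mid s,a,x)-\mathbb P(\cdot\mid s,a,x')\|_{TV}\le L\|x-x'\|.$$

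**Assumption 2.** The reduced order model has an optimal deterministic stationary policy $\pi_R^\star$ whose commands on the full state system satisfy $\mathbb E\|X_t^\star-X_{t-1}^\star\|\le C$ for all $t\ge1$.

A hardness result is informative only if the reduced order problem is easy. The next assumption ensures this.

**Assumption 3.** There is a possibly empty set of absorbing *crash* states with zero reward. For every other state $s'$, the functions $x\mapsto\mathbb P(s'\mid s,a,x)$ are concave.

Values are nonnegative and vanish at crash states. Hence a Bellman update of the reduced order model consists of one concave maximization for each state and action.

We call a system *affine* if it has rational data and

$$\mathbb P(s'\mid s,a,x)=\mathbb P(s'\mid s,a,0)+g_{s,a,s'}^\top x,\qquad \tfrac12\sum_{s'}\|g_{s,a,s'}\|\le L.\tag{2}$$

Affine systems satisfy Assumptions 1 and 3, and their reduced order problem is a linear program. When only two successors of each pair $(s,a)$ depend on $x$, the inequality in (2) is exactly Assumption 1. We write $N$ for the bit length of the explicit description of an affine system.

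## III. Limits of Transfer Guarantees

We start from the guarantee for zero-shot transfer. Define

$$\Lambda=\frac{\gamma^2LC}{(1-\gamma)(1-\gamma\alpha)},\qquad \underline\Lambda=\frac{\Lambda}{(1+\sqrt{2\Lambda})^2}.$$

**Proposition 1** ([1, Theorem 1] with zero initial error). Under Assumptions 1 and 2,
$$J_K^\star-J_K^{\pi_R^\star}\le J_R^\star-J_K^{\pi_R^\star}\le\Lambda.$$

*Proof.* See Appendix A.

The proof in [1] uses rewards in $[-B,B]$ and a Lipschitz constant in $\ell_1$, so its product $BL$ is our $L$.

From now on, fix rational $\alpha\in[0,1)$, $\gamma\in(0,1)$ and $L,C>0$ with $\Lambda\le\gamma^2/2$. Fix also $\varepsilon\in(0,1)$. Implicit constants depend only on these five numbers. We always have $\underline\Lambda\ge\Lambda/4$, and $\underline\Lambda/\Lambda\to1$ as $\Lambda\to0$, uniformly in the other parameters.

We first consider learning from a simulator. An *agent* is given $\pi_R^\star$ and all the data except $\mathbb P$. A query at $x\in\mathcal X$ returns every probability $\mathbb P(s'\mid s,a,x)$, together with a supergradient of each concave function in Assumption 3. One query therefore suffices to simulate a step of either model. A *$Q$-query agent* makes at most $Q$ queries before each decision, including the first. Its computation is unrestricted, and its value is averaged over its randomness.

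**Theorem 1.** There is $c>0$ such that the following holds for all sufficiently large $m$. For every $Q$-query agent with $Q\le e^{cm}$, there is a system satisfying Assumptions 1–3, with inner dimension $m$, $O(m)$ outer states and $O(1)$ actions, on which

1. a constant command, with suitable actions, achieves $J_K^\star=J_R^\star=1$;
2. the agent has value at most $1-(1-\varepsilon)\underline\Lambda$.

*Proof.* See Appendix B.

Zero-shot transfer makes no queries and loses at most $\Lambda$. Thus, to leading order, even $e^{cm}$ simulations of the full state system do not improve its worst-case guarantee.

The difficulty persists when the model is known. A *planner* is a possibly randomized algorithm that receives an affine system and $\pi_R^\star$, and acts as a controller. It has running time $\mathcal T$ if its decision at time $t$ takes at most $\mathcal T\cdot\mathrm{poly}(t+1)$ operations.

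We use the randomized forms of two standard hypotheses. The Exponential Time Hypothesis (ETH) says that 3SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [12]. Gap-ETH says the same about distinguishing satisfiable formulas from those in which some fixed fraction of the clauses must fail (see [13]).

**Theorem 2.** Suppose that a planner has value at least $1-(1-\varepsilon)\underline\Lambda$ on every affine system that satisfies Assumption 2 and has $J_K^\star=1$. Then its running time is

1. not polynomial in $N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;
2. not $2^{m^{1-\zeta}}\mathrm{poly}(N)$ for any $\zeta>0$, under ETH;
3. not $f(D)\,N^{o(D^2)}$ for any nondecreasing $f$, under Gap-ETH.

*Proof.* See Appendix C.

The next theorem shows that these costs are close to sufficient.

**Theorem 3.** A value of at least $J_K^\star-\varepsilon\Lambda$ is achieved

1. on all systems satisfying Assumption 1, by an agent that makes $(1+O(D))^m$ queries in total;
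2. on all affine systems, by a deterministic planner with running time $N^{O(1+D^2)}$.

*Proof.* See Appendix D.

The systems in Theorem 1 have $D=O(\sqrt m)$. In this regime, the number of queries needed to beat zero-shot transfer lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. For affine systems the exponent of $N$ is $\Theta(D^2)$ under Gap-ETH. For small $\Lambda$ this order is the same whether one wants to remove one percent of the guaranteed loss or ninety-nine percent. When $D$ is bounded, the suboptimality guarantee of Proposition 1 can be improved by any constant factor in polynomial time, whatever the inner dimension.

Finally, we turn to safety. Fix a horizon $H\ge2$ and let the value be the probability of no crash up to time $H$. Replace the inequality in Assumption 2 by $\sum_{t=1}^H\mathbb E\|X_t^\star-X_{t-1}^\star\|\le\bar C$, with $\bar C>0$ rational. By [2, Theorem 1], a policy that is perfectly safe in the reduced order model crashes after transfer with probability at most $\Lambda_s=L\bar C/(1-\alpha)$.

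**Corollary 1.** Let $L\bar C\le1/2$ and $\varepsilon<1-\alpha^{H-1}$. Theorems 1 and 2 hold for the safety problem, with $(1-\varepsilon)\underline\Lambda$ replaced by
$$(1-\alpha^{H-1}-\varepsilon)\frac{\Lambda_s}{1+2\Lambda_s}.$$

*Proof.* See Appendix F.

## IV. A Family of Hard Systems

The lower bounds share one construction. A vehicle hovers until it is asked, without warning, to perform a random maneuver. Each action is a way of performing the maneuver, and is safe for certain values of the inner state. The reduced order policy waits at the origin and moves once the maneuver is known. A better controller must find a waiting position that suits many maneuvers at once.

### A. Reduced-Order Model

Fix a rational $\eta>0$ with $9\sqrt\eta\le\varepsilon/4$, and put $\lambda=\sqrt{2\Lambda}\le\gamma$. Choose rational $p$ and $\kappa$ such that

$$\lambda_1=\frac{\gamma p}{1-\gamma}\quad\text{and}\quad\lambda_2=\frac{2\gamma\kappa}{1-\gamma\alpha}\quad\text{lie in }[(1-\eta)\lambda,\lambda).\tag{3}$$

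Then $p<1$, $\kappa<1/2$ and $p\kappa<LC$.

A system in the family is specified by a finite set $I$ of maneuvers, a distribution $\mu$ on $I$, nonempty action sets $\mathcal A_i$, and convex functions $\phi_{i,a}:[0,1]^m\to[0,2]$. We require the following for some $\nu>0$.

- **(G1)** Each $\phi_{i,a}$ is $(1/\nu)$-Lipschitz in the Euclidean norm and $2$-Lipschitz in the maximum norm.
- **(G2)** For each $i$ there are $a_i\in\mathcal A_i$ and $y_i\in\{0,1\}^m$ with $\|y_i\|\le\nu$ and $\phi_{i,a_i}(y_i)=0$.

Since $p\kappa<LC$, we can choose a rational side length $b$ with

$$\kappa/L\le b\nu\le C/p.\tag{4}$$

The outer states are an initial hover state, the maneuvers, and one crash state for each of these. The reward is one outside the crash states. From hover, the system moves to $i$ with probability $p\mu(i)$ and otherwise stays. From $i$, it moves to the crash state of $i$ with probability $\kappa\phi_{i,a}(x/b)$ and otherwise stays.

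The policy $\pi_R^\star$ commands $0$ at hover. At $i$ it selects the action $a_i$ and the command $by_i$. At a crash state it keeps the command of the corresponding live state.

### B. Full State System

We distinguish two kinds of systems in the family.

- A system is *aligned* if there is $z\in[0,1]^m$ with $\min_a\phi_{i,a}(z)=0$ for every $i$.
- A system is *obstructed* if for every $z\in[0,1]^m$ there are numbers $h_i\in[0,2]$ with $\mathbb E_\mu h_i\ge1-4\eta$ such that
$$\phi_{i,a}(\theta z+(1-\theta)y)\ge\theta h_i-\eta\tag{5}$$
for all $i$, $a$, $y\in[0,1]^m$ and $\theta\in[0,1]$.

**Lemma 1.** Every system in the family satisfies Assumptions 1–3 and has $J_R^\star=1$. Moreover:

1. Every deterministic stationary policy of the reduced order model satisfies $|J_K^\pi-J_R^\pi|\le2\Lambda$.
2. If the system is aligned, a constant command achieves $J_K^\star=1$.
3. If the system is obstructed, then $J_K^\star\le1-(1-\varepsilon/4)\underline\Lambda$.

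*Proof.* See Appendix E.

By the first claim, the reduced order model is accurate for all of its policies. The hardness therefore does not come from a badly modeled region that $\pi_R^\star$ happens to avoid. The lower bounds follow by showing that aligned and obstructed systems are hard to tell apart.

### C. Two Variations

*The reduced order optimum can be made unique.* Let $(a(s),x(s))$ be the decision of $\pi_R^\star$ at a live state $s$. Let $\mathbb P'$ move to the crash state of $s$ with probability
$$\tfrac12\mathbf 1\{a\ne a(s)\}+\frac{\|x-x(s)\|_1}{2bm},$$
and otherwise stay at $s$. This probability is affine in $x$ because $x(s)$ is a vertex, and its Lipschitz constant is $1/(2D)$.

If $D\ge1/(2L)$, the kernel $(1-\omega)\mathbb P+\omega\mathbb P'$ with $0<\omega<1$ still satisfies the assumptions. Now $\pi_R^\star$ makes the only optimal decision at each live state, since every other decision risks a crash. The value of any controller changes by at most $\omega/(1-\gamma)$, and $\mathbb P'$ is known to the agent. Hence the lower bounds persist, with an arbitrarily small optimal loss in place of zero.

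*The initial inner state can be prescribed.* Suppose that $X_0=0$ is imposed. This affects neither $\pi_R^\star$ nor the proof of the third claim of Lemma 1. In an aligned system the constant command gives $X_t=(1-\alpha^t)bz$. By (G1), its loss is at most
$$\sum_{t\ge0}\gamma^{t+1}\,tp\cdot2\kappa\alpha^t\le2\Lambda\,\frac{1-\gamma}{1-\gamma\alpha}.$$
This is negligible relative to $\Lambda$ when the inner loop is fast compared with the horizon.

## V. Conclusion

We showed that the transfer bound of [1] is, to leading order, the best guarantee available to any efficient method. We also determined, under Gap-ETH, the cost of doing better on affine systems. The lower bounds need many inner states. For a scalar inner state, as in the quadrotor of [1], Theorem 3 leaves no such obstruction. Two gaps remain: the factor $\log m$ in the exponent of the query complexity, and the gap between $\underline\Lambda$ and $\Lambda$ when $\Lambda$ is not small.

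## Appendix

### A. Proof of Proposition 1

We use the following standard form of the simulation lemma [5].

**Lemma 2.** Let $A_t$, $X_t$ and $X_t'$ be functions of the outer history up to time $t$ and of a random seed. Let $J$ and $J'$ be the values of the outer processes driven by $(A_t,X_t)$ and by $(A_t,X_t')$. Then
$$|J-J'|\le\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\,\|\mathbb P(\cdot\mid S_t,A_t,X_t)-\mathbb P(\cdot\mid S_t,A_t,X_t')\|_{TV},$$
where the expectation is under the first process.

*Proof.* Use the same seed in both processes, and couple their transitions maximally while the histories agree. The probability that they first differ at time $t+1$ is at most the $t$-th expectation. On that event the normalized returns differ by at most $\gamma^{t+1}$. ∎

A controller of the reduced order model can command the state that (1) would produce, so $J_K^\star\le J_R^\star$. Next, (1) gives
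$$X_t-X_t^\star=\alpha(X_{t-1}-X_{t-1}^\star)-(X_t^\star-X_{t-1}^\star).$$
Under $\pi_R^\star$ it follows that $\mathbb E\|X_t-X_t^\star\|\le C\sum_{j<t}\alpha^j$. The result follows from Lemma 2 with $X_t'=X_t^\star$, Assumption 1, and the identity

$$\sum_{t\ge0}\gamma^{t+1}\sum_{j=0}^{t-1}\alpha^j=\frac{\gamma^2}{(1-\gamma)(1-\gamma\alpha)}.\tag{6}$$
∎

### B. Proof of Theorem 1

Let $q=\lceil4/\eta\rceil$ and $n=\lfloor m/q\rfloor$, with $m$ large enough that $n\ge\eta^{-2}$. Index $nq$ of the coordinates by $[n]\times[q]$ and ignore the others. Let $I=[n]$ with the uniform distribution, and let $\mathcal A_i=[q]$. For a nonempty set $W\subseteq[q]^n$, define

$$\psi_W(z)=\max_{w\in W}\frac1n\sum_{i=1}^n z_{i,w_i},\qquad \phi^W_{i,a}(z)=(1-\eta)\big(1-z_{i,a}+(\psi_W(z)-\eta)_+\big).$$

The functions $\phi^W_{i,a}$ are convex and take values in $[0,2]$. The function $\psi_W$ is $n^{-1/2}$-Lipschitz in the Euclidean norm and $1$-Lipschitz in the maximum norm. Thus (G1) holds with $\nu=1$.

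For (G2), take $a_i=1$ and let $y_i$ be the unit vector of coordinate $(i,1)$. Then $\psi_W(y_i)\le1/n\le\eta$, so $\phi^W_{i,1}(y_i)=0$. Note that $\pi_R^\star$, and all the other data given to the agent, do not depend on $W$.

*An obstructed system.* Take $W_0=[q]^n$, so that $\psi_{W_0}(z)=\frac1n\sum_i\max_a z_{i,a}$. The numbers
$$h_i=(1-\eta)\big(1-\max_a z_{i,a}+\psi_{W_0}(z)\big)$$
lie in $[0,2]$ and have mean $1-\eta$. If $z'=\theta z+(1-\theta)y$, then $1-z'_{i,a}\ge\theta(1-z_{i,a})$ and $\psi_{W_0}(z')\ge\theta\psi_{W_0}(z)$. This gives (5).

*Aligned systems.* For $v\in[q]^n$, let $W_v$ consist of the words that agree with $v$ in at most $\eta n$ positions. The point $z_{i,a}=\mathbf 1\{a=v_i\}$ has $\psi_{W_v}(z)\le\eta$. Therefore $\phi^{W_v}_{i,v_i}(z)=0$ for every $i$.

*Indistinguishability.* In each system, let the simulator compute supergradients from the lexicographically first maximizing word in $W$, using slope zero for the positive part at its kink. Let $w(z)$ be this word for $W_0$. If $w(z)\in W_v$, then it is also the first maximizer in $W_v$. In that case the two systems have the same transition probabilities and the same answer at $bz$.

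Draw $v$ uniformly. For fixed $z$, the number of agreements between $w(z)$ and $v$ is binomial with parameters $n$ and $1/q$. Hence
$$\Pr[w(z)\notin W_v]\le e^{-\eta n}\Big(1+\frac{e-1}{q}\Big)^n\le e^{-\eta n/2}.$$

Run the agent on $W_0$ and on $W_v$ with the same seed and the same transition noise. The run on $W_0$ is independent of $v$. To generate $S_1,\dots,S_t$ it uses at most $t(Q+1)$ points, counting queries and inner states. The two runs thus agree up to $S_t$, except with probability at most $t(Q+1)e^{-\eta n/2}$.

Summing with weights $(1-\gamma)\gamma^t$ and applying Lemma 1, the value $J_v$ of the agent on $W_v$ satisfies

$$\mathbb E_vJ_v\le1-(1-\varepsilon/4)\underline\Lambda+\frac{\gamma(Q+1)}{1-\gamma}e^{-\eta n/2}.\tag{7}$$

Take $c=\eta/(4q)$. For $Q\le e^{cm}$ and large $m$, the last term is less than $\varepsilon\underline\Lambda/2$. Some $v$ therefore satisfies the second claim of the theorem. The first claim holds because that system is aligned. ∎

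### C. Proof of Theorem 2

A label cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $f_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $f_e$ maps the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that a labeling satisfies. We use two known results, each valid for every constant $\delta>0$.

- **Moshkovitz and Raz [14].** There is a polynomial-time reduction from 3SAT formulas with $n$ clauses to instances of size $n^{1+o(1)}$ whose alphabets have constant size. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.
- **Manurangsi [13, Theorem 1].** Under Gap-ETH, no algorithm distinguishes value $1$ from value less than $\delta$ in time $f(|U|)\,n^{o(|U|)}$, for any function $f$. Here $n$ is the size of the instance.

Fix a prime $q\ge1/\eta$, and set $k=\lceil1/\eta\rceil$, $\ell=2q/\eta^2$ and $\delta=(\eta/\ell)^2$.

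*Encoding of labels.* Identify $\Sigma$ with a subset of $\mathbb F_q^d$, where $M=q^d\le q|\Sigma|$. Let $\Omega=\mathbb F_q^d\times\mathbb F_q$. For $\sigma\in\Sigma$, define vectors in $\mathbb R^\Omega$ by
$$c_\sigma(w,w_0)=\mathbf 1\{w^\top\sigma=w_0\},\qquad \bar c_\sigma=c_\sigma-\tfrac1q\mathbf 1.$$
Each $c_\sigma$ has $M$ ones, and two distinct such vectors share $M/q$ of them. It follows that the $\bar c_\sigma$ are orthogonal and that
$$\|\bar c_\sigma\|^2=\bar c_\sigma^\top c_\sigma=\tfrac12\|\bar c_\sigma\|_1=M(1-1/q).$$

For $z\in[0,1]^\Omega$, put $\hat z(\sigma)=\bar c_\sigma^\top z/\|\bar c_\sigma\|^2$. The entries of $\bar c_\sigma$ sum to zero, so $|\hat z(\sigma)|\le1$. Also $\hat z(\sigma)=1$ at $z=c_\sigma$. Bessel's inequality gives

$$\sum_\sigma\hat z(\sigma)^2\le\frac{qM}{M(1-1/q)}\le2q.\tag{8}$$

*The system.* The normalized inner state has one block $z_{j,u}\in[0,1]^\Omega$ for each $(j,u)\in[k]\times U$. Thus $m=kqM|U|$.

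To draw a maneuver $i=(e_1,\dots,e_k)$, choose $v\in V$ with probability proportional to its degree. Then choose $k$ independent uniform edges $e_j=(u_j,v)$ at $v$. The actions at $i$ are the tuples $a=(\sigma_1,\dots,\sigma_k)$ with $f_{e_1}(\sigma_1)=\dots=f_{e_k}(\sigma_k)$. If some maneuver has no action, the instance does not have value $1$ and we reject it immediately. Otherwise, define

$$\phi_{i,a}(z)=(1-\eta)\Big(1-\frac1k\sum_{j=1}^k\hat z_{j,u_j}(\sigma_j)\Big),\qquad \nu=\sqrt{kM}.$$

These functions are affine and take values in $[0,2]$. The $k$ blocks involved are distinct. Hence the gradient has $\ell_1$ norm at most $2$ and Euclidean norm
$$\frac{1-\eta}{\sqrt{kM(1-1/q)}}\le\frac1\nu.$$
This proves (G1). For (G2), take any action, place $c_{\sigma_j}$ in block $(j,u_j)$ for each $j$, and set the other blocks to zero.

Only two successors of each state depend on $x$, so (2) holds. The system and $\pi_R^\star$ are computable in polynomial time because $k$ and $q$ are constants. By (4),

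$$D^2=b^2m=(b\nu)^2q|U|=\Theta(|U|).\tag{9}$$

*Value one gives an aligned system.* Let $\sigma(u)$ be the left labels of a labeling that satisfies every edge. Put $z_{j,u}=c_{\sigma(u)}$. At every maneuver the tuple $(\sigma(u_1),\dots,\sigma(u_k))$ is an action, and its function vanishes at $z$.

*Value at most $\delta$ gives an obstructed system.* Fix $z$ and let $h_i=\min_a\phi_{i,a}(z)$. Inequality (5) holds because each $\phi_{i,a}$ is affine and nonnegative. It remains to bound the mean of $h_i$.

By (8), each list $\mathcal L_{j,u}=\{\sigma:\hat z_{j,u}(\sigma)\ge\eta\}$ has at most $\ell$ elements. Say that two indices $j\ne j'$ *collide* at $i$ if $f_{e_j}(\mathcal L_{j,u_j})$ and $f_{e_{j'}}(\mathcal L_{j',u_{j'}})$ intersect.

We claim that a fixed pair collides with probability at most $\ell^2\delta$. Give each $u\in U$ a uniform label from $\mathcal L_{j,u}$. Independently, let each $v\in V$ choose a uniform incident edge $e'=(u',v)$ and take the image under $f_{e'}$ of a uniform element of $\mathcal L_{j',u'}$. Use an arbitrary label when a list is empty. A uniform edge, together with the edge chosen by its right endpoint, has the law of $(e_j,e_{j'})$. Given a collision, the first edge is satisfied with probability at least $\ell^{-2}$. Since the expected fraction of satisfied edges is at most $\delta$, the claim follows.

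Let $n_i$ be the maximum, over the actions at $i$, of the number of indices with $\sigma_j\in\mathcal L_{j,u_j}$. Any two such indices collide, so $\mathbb E[n_i(n_i-1)]\le k^2\ell^2\delta$. Since $(n_i-1)_+^2\le n_i(n_i-1)$, the Cauchy–Schwarz inequality yields
$$\mathbb E[n_i]/k\le1/k+\ell\sqrt\delta\le2\eta.$$
Finally, $h_i\ge(1-\eta)(1-\eta-n_i/k)$. Hence $\mathbb E_\mu h_i\ge1-4\eta$, as required.

*Conclusion.* If the instance has value $1$, then $J_K^\star=1$ and the planner has value at least $1-(1-\varepsilon)\underline\Lambda$. If the instance has value at most $\delta$, Lemma 1 bounds the value of the planner by $1-(1-\varepsilon/4)\underline\Lambda$. The gap is a positive constant. A constant number of simulated runs of constant length therefore distinguishes the two cases with bounded error.

For the instances of [14] we have $N=\mathrm{poly}(n)$ and $m\le n^{1+o(1)}$, which gives the first two claims. The third follows from [13] and (9). ∎

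### D. Proof of Theorem 3

*Planning on a net.* Let $|\cdot|_*$ be a seminorm such that, for all $s,a,x,x'$,
$$\|\mathbb P(\cdot\mid s,a,x)-\mathbb P(\cdot\mid s,a,x')\|_{TV}\le|x-x'|_*.$$
Fix a positive rational $\rho\le\varepsilon\Lambda(1-\alpha)(1-\gamma)/4$. Let $G\subset\mathcal X$ be a finite $\rho$-net of $\mathcal X$ for this seminorm, and let $[x]$ be a point of $G$ nearest to $x$.

Consider the finite MDP with commands $Z_t^\star\in G$ whose outer transitions are driven by
$$Z_0=Z_0^\star,\qquad Z_{t+1}=[\alpha Z_t+(1-\alpha)Z_t^\star].$$
Suppose that (1) is driven by commands with $|X_t^\star-Z_t^\star|_*\le\rho$. Then $\Delta_t=|X_t-Z_t|_*$ satisfies $\Delta_0\le\rho$ and $\Delta_{t+1}\le\alpha\Delta_t+2\rho$. Thus $\Delta_t\le2\rho/(1-\alpha)$. By Lemma 2, the two values differ by at most $\varepsilon\Lambda/2$.

We apply this twice. Rounding the commands of an arbitrary controller shows that the finite MDP has optimal value at least $J_K^\star-\varepsilon\Lambda/2$. Running its optimal policy on the full state system, with $Z_t$ kept in memory, loses at most another $\varepsilon\Lambda/2$. It remains to construct the nets.

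*General systems.* Take $|x|_*=L\|x\|$. The cell centers of a grid with $\lceil LD/\rho\rceil$ cells per coordinate form a $\rho$-net. One query at each center determines the finite MDP.

*Affine systems.* Take
$$|x|_*=\max_{s,a}\tfrac12\sum_{s'}|g_{s,a,s'}^\top x|,$$
and put $\xi=\rho/L$. For each nonzero vector $g$ in (2), choose a positive rational multiple $\tilde g$ with $\xi/2\le\|\tilde g\|\le\xi$. Let $\Pi$ be the Euclidean projection onto $\mathcal X$, which clips each coordinate. Let $G$ be the set of points reachable from $0$ by at most $n_0=\lceil2D^2/\xi^2\rceil$ moves of the form $x\mapsto\Pi(x\pm\tilde g)$.

To see that $G$ is a net, fix a target $x^\circ\in\mathcal X$. If $|x-x^\circ|_*>\rho$, then (2) implies that some $g$ satisfies $|g^\top(x-x^\circ)|>\xi\|g\|$. With the appropriate sign,
$$\|\Pi(x\pm\tilde g)-x^\circ\|^2\le\|x-x^\circ\|^2-2\xi\|\tilde g\|+\|\tilde g\|^2\le\|x-x^\circ\|^2-\tfrac34\xi^2.$$
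The initial squared distance is at most $D^2$. Hence some point with $|x-x^\circ|_*\le\rho$ is reached within $n_0$ moves.

The set $G$ has at most $(2N+1)^{n_0}$ points, each of bit length polynomial in $N$ and $n_0$. Enumerating $G$, building the finite MDP and solving it by linear programming takes time $N^{O(1+D^2)}$. ∎

### E. Proof of Lemma 1

Assumption 1 follows from (G1) and (4). Assumption 3 follows from the convexity of the $\phi_{i,a}$. By (G2), the policy $\pi_R^\star$ never crashes in the reduced order model, so it is optimal and $J_R^\star=1$. Its command changes only when a maneuver begins. At any given time this has probability at most $p$, and the change has norm at most $b\nu$. Assumption 2 follows from (4).

*First claim.* Fix a deterministic stationary policy. The transitions depend on $x$ only during a maneuver. If the system is in a maneuver that began $j$ steps before time $t$, then $\|X_t-X_t^\star\|_\infty\le\alpha^jb$. For each $j<t$ this event has probability at most $p$. By (G1), the $t$-th expectation in Lemma 2 is at most $2p\kappa\sum_{j<t}\alpha^j$. The claim follows from (6) and $p\kappa<LC$.

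*Second claim.* Command $bz$ at all times, so that $X_t=bz$. At maneuver $i$, use an action with $\phi_{i,a}(z)=0$. No crash occurs.

*Third claim.* Fix any controller, and let $\tau$ be the first time in a crash state. The loss is $1-J_K=\mathbb E\gamma^\tau$, with $\gamma^\infty=0$. Let $T\ge1$ be the time at which the maneuver begins. It is geometric, and

$$\mathbb E\gamma^T=\frac{\lambda_1}{1+\lambda_1}\ge\frac{\lambda_1}{1+\lambda}.\tag{10}$$

By (1), the point $z=X_T/b$ is determined by commands issued before time $T$. Given $T$ and $z$, the maneuver $i=S_T$ therefore has law $\mu$. Let $h_i$ be the numbers associated with $z$ in (5).

Whatever the later commands are, $X_{T+j}/b=\alpha^jz+(1-\alpha^j)y$ for some $y\in[0,1]^m$. Given survival up to time $T+j$, the next transition is thus a crash with probability at least
$$\chi_j=\kappa(\alpha^jh_i-\eta)_+.$$

Condition on $T$, $z$ and $i$, and generate the transitions from independent uniform variables. Then $\tau\le T+j^*+1$, where $j^*$ is the index of the first success in independent trials with probabilities $\chi_0,\chi_1,\dots$. Let $F_i=\sum_j\gamma^{j+1}\chi_j$ be the expected discounted number of successes. Splitting at the first success, and using that $\chi_j$ is nonincreasing, we obtain

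$$F_i=\mathbb E\Big[\gamma^{j^*+1}\Big(1+\sum_{l\ge0}\gamma^{l+1}\chi_{j^*+1+l}\Big)\Big]\le(1+F_i)\,\mathbb E\gamma^{j^*+1}.\tag{11}$$

Since $h_i\le2$, we have $F_i\le\lambda_2<\lambda$. Hence $\mathbb E\gamma^{j^*+1}\ge F_i/(1+\lambda)$.

To bound $F_i$ from below, use $(x-\eta)_+\ge x-\sqrt{\eta x}$ for $x\ge0$, and $1-\gamma\sqrt\alpha\ge(1-\gamma\alpha)/2$. These give

$$F_i\ge\frac{\gamma\kappa h_i}{1-\gamma\alpha}-\frac{\gamma\kappa\sqrt{2\eta}}{1-\gamma\sqrt\alpha}\ge\frac{\lambda_2}{2}\big(h_i-3\sqrt\eta\big).\tag{12}$$

Therefore $\mathbb E_\mu F_i\ge\frac{\lambda_2}2(1-7\sqrt\eta)$ for every $z$. Combining this with (10) and (3),
$$\mathbb E\gamma^\tau\ge\frac{\lambda_1\lambda_2(1-7\sqrt\eta)}{2(1+\lambda)^2}\ge(1-\eta)^2(1-7\sqrt\eta)\,\underline\Lambda\ge(1-\varepsilon/4)\,\underline\Lambda.$$
∎

### F. Proof of Corollary 1

Use the construction of Section IV with $p=1$, $C=\bar C$ and a rational $\kappa\in[(1-\eta)L\bar C,L\bar C)$. The command of $\pi_R^\star$ changes once, by at most $\bar C$. Aligned systems again admit a controller that never crashes.

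For an obstructed system, repeat the argument of Appendix E with $T=1$, $\gamma=1$, and $\chi_j$ replaced by zero for $j\ge H-1$. Read $\gamma^{j^*+1}$ as $\mathbf 1\{j^*<\infty\}$. Now $F_i\le2\Lambda_s$, so (11) shows that a crash occurs by time $H$ with probability at least $F_i/(1+2\Lambda_s)$. The estimate (12) becomes
$$F_i\ge\frac{\kappa}{1-\alpha}\big((1-\alpha^{H-1})h_i-3\sqrt\eta\big).$$
Averaging over $i$, every controller crashes with probability at least
$$(1-\alpha^{H-1}-\varepsilon/4)\frac{\Lambda_s}{1+2\Lambda_s}.$$
Appendices B and C now apply with this bound in place of the third claim of Lemma 1. The last term of (7) becomes $H(Q+1)e^{-\eta n/2}$. ∎
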